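\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{Between Linear and ReLU Networks:\\ Rank Minimization Has a Phase Transition at Slope $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margin maximization gives deep linear classifiers layers of rank $1$. For deep ReLU classifiers, Timor, Vardi and Shamir bounded the stable rank by roughly $2$. We ask what happens in between, in bias-free networks with the activation $\max\{z,\alpha z\}$, and answer in closed form. As the depth grows, the singular values of almost every layer approach a limit that depends on neither the dataset nor the width. For $\alpha\le 1/3$ the nonzero limits are $1$ and $1$. For $\alpha>1/3$ they are $\big(1+\alpha\pm\sqrt{(3\alpha-1)(3-\alpha)}\big)/(4\alpha)$, so the limiting stable rank takes every value between $1$ and $2$. The threshold is the constant of the two-point hypercontractive inequality. Above it, all but boundedly many layers consist of exactly two distinct neurons. For two inputs at an obtuse angle, we prove that gradient flow reaches the global optimum at every depth, from an open set of initializations. The Lipschitz constant of this optimum is exponential in the depth precisely when $1/3<\alpha<1$.
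\end{abstract}

\section{Introduction}

Gradient flow (GF) on a homogeneous classifier is biased towards parameters of small norm and large margin \citep{LL,JT20}. In deep networks this has consequences for the ranks of the weight matrices. In a linear network with one output, every layer converges in direction to a matrix of rank $1$ \citep{JT19}. For ReLU networks, \citet{TVS} proved two bounds on the harmonic mean of the ratios $\norm{W_l}_F/\norm{W_l}_\sigma$ at a minimum-norm solution. As the depth grows, the bound tends to $1$ for regression with nonnegative labels, and to $\sqrt2$ for binary classification. The $\sqrt 2$ comes from their construction: one ReLU neuron cannot transmit a signed number, so they use two neurons and the identity matrix $I_2$.

A leaky ReLU neuron, with activation $\max\{z,\alpha z\}$, can transmit a signed number, and the slope $\alpha$ connects ReLU networks ($\alpha=0$) to linear ones ($\alpha=1$). \emph{How does the rank selected by depth pass from $2$ to $1$ along this family?} One might expect a jump. Identity layers carry the label at a squared norm of $2$ per layer. Rank-$1$ layers with two opposite neurons carry it at $4/(1+\alpha)^2$ per layer, which is cheaper once $\alpha>\sqrt2-1$. However, there is a better way. For $\alpha=3/7$ consider
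\[
M=\frac16\begin{pmatrix}5&-3\\-3&5\end{pmatrix},\qquad
\begin{pmatrix}9\\-7\end{pmatrix}\xrightarrow{\ \text{activation}\ }\begin{pmatrix}9\\-3\end{pmatrix}\xrightarrow{\ M\ }\begin{pmatrix}9\\-7\end{pmatrix}.
\]
The vector $(-7,9)$ is reproduced as well, and $\norm{M}_F^2=17/9$ is smaller than both $2$ and $4/(1+\alpha)^2=49/25$. We show that at this slope $M$ is optimal, and that a deep maximum-margin network consists almost entirely of approximate copies of it, whatever the dataset. Our contributions are the following.

\begin{itemize}
\item For every slope and every realizable binary dataset, we determine the optimal margin up to a factor independent of depth and width, and we compute the limiting singular values of the layers. The limiting stable rank is $2$ for all $\alpha\le1/3$. In particular, the constant $\sqrt2$ of \citet{TVS} is attained on every such dataset. Beyond $1/3$ the limit moves continuously from $2$ to $1$, with a square-root singularity at the threshold.

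\item For $1/3<\alpha<1$ we also determine the exact rank. All but boundedly many layers have rank exactly $2$, contain exactly two distinct neurons, and are close to one explicit $2\times2$ matrix. This holds at every KKT point whose margin is within a constant factor of the optimum.

\item For two unit inputs at an obtuse angle, we show that GF on a width-$2$ network of any depth converges in direction to a global optimum, provided that the initial weights have a certain sign pattern. For $1/3<\alpha<1$, the gradient of the resulting classifier at its decision boundary is exponentially large in the depth.
\end{itemize}

\subsection*{Additional Related Work}

Besides \citet{TVS}, the closest works are \citet{Ja,Jb}, on deep networks with bias terms and a leaky ReLU activation. There, the limiting squared norm per layer is sandwiched between two integer ranks that do not depend on the slope. Moreover, if the squared norm at depth $L$ is at most $rL+O(1)$ and the Jacobian has rank $r$ somewhere, with pseudo-determinant bounded below, then most layers have $r$ singular values near $1$ and the rest near $0$. Bias terms allow one neuron to carry a bounded signed number, so the question studied here does not arise. In the bias-free model of \citet{TVS}, we find that this picture of the spectrum is correct exactly up to slope $1/3$. Following a volume through the layers is an idea of \citet{Jb}. The activation can increase the area spanned by two inputs, so we need a different potential.

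Other results on depth and rank concern products of norms \citep{GRS}, escape directions from the origin \citep{BSJ}, and unconstrained feature models \citep{SML,GKT}. \citet{EH} use a layer of stable rank close to $1$ as an assumption in a stability analysis. For depth-$2$ leaky ReLU networks, \citet{Frei} and \citet{Kou} proved low-rank bias on nearly orthogonal data, and \citet{LLWA} proved global margin maximization on symmetric separable data. In general, GF need not maximize the margin even locally \citep{VSS}. The two-point inequality behind our threshold is due to \citet{Bon}; see also \citet[Chapter~9]{OD}. To our knowledge, neither its connection to rank minimization nor the transition has been observed before.

\textbf{Organization.} Sec.~\ref{sec:prelim} fixes the setting. Sec.~\ref{sec:transition} contains the results on the margin and the spectrum, Sec.~\ref{sec:exact} the result on the exact rank, and Sec.~\ref{sec:gf} the result on GF. Sec.~\ref{sec:ideas} outlines the arguments, and the appendix gives them in full.

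\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.} We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_\sigma$ for the Euclidean, Frobenius and spectral norms. The singular values of $W$, padded with zeros, are $\sv_1(W)\ge\sv_2(W)\ge\cdots$, and its stable rank is $\norm{W}_F^2/\norm{W}_\sigma^2$. For $u\ne0$ let $\hat u=u/\norm u$. The entrywise product is $\circ$. We set $\be=(1,-1)^\top/\sqrt2$ and $\bff=(1,1)^\top/\sqrt2$.

\paragraph{Neural networks.} Fix $\alpha\in[0,1)$ and let $\sigma(z)=\max\{z,\alpha z\}$, applied entrywise. A network of depth $L\ge2$ with parameters $\theta=[W_1,\dots,W_L]$ computes
\[
h_0(x)=x,\qquad z_l(x)=W_lh_{l-1}(x),\qquad h_l(x)=\sigma(z_l(x)),\qquad N_\theta(x)=z_L(x)\in\reals .
\]
A neuron in hidden layer $l$ has incoming weights $w$ (a row of $W_l$) and outgoing weights $v$ (a column of $W_{l+1}$).

\paragraph{Optimization problem and gradient flow.} The following assumption is in force throughout.

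\begin{assumption}
The dataset $\{(x_i,y_i)\}_{i=1}^n$ has $\norm{x_i}\le1$ and $y_i\in\{-1,1\}$, and both labels occur.
\end{assumption}

We call $\theta$ a \emph{classifier} if its margin $\gamma(\theta)=\min_iy_iN_\theta(x_i)$ is positive. The maximum-margin problem is
\begin{equation}\label{eq:problem}
\min_\theta\tfrac12\norm\theta^2\qquad\text{s.t.}\qquad \gamma(\theta)\ge1 .
\end{equation}
A feasible $\theta$ is a \emph{KKT point} if $\theta=\sum_i\mu_iy_i\xi_i$, where $\xi_i$ is a Clarke subgradient of $\theta\mapsto N_\theta(x_i)$, $\mu_i\ge0$, and $\mu_i=0$ unless $y_iN_\theta(x_i)=1$. GF is the flow $\dot\theta=-\nabla\sum_i\ell(y_iN_\theta(x_i))$, where $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. Global optima of Problem~\ref{eq:problem} are KKT points, and so are, up to scale, the limit directions of GF when the loss tends to $0$ \citep{LL}. We also use the following result for smooth models.

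\begin{lemma}[\citealp{LL,JT20}]\label{lem:JT}
Let $P_1,\dots,P_n$ be homogeneous polynomials of degree $L\geq 2$, and run GF on $\mathcal L(\theta)=\sum_i\ell(P_i(\theta))$. If $\mathcal L<\ell(0)$ at some time, then $\norm{\theta(t)}\to\infty$, and both $\theta/\norm\theta$ and $-\nabla\mathcal L/\norm{\nabla\mathcal L}$ converge to the same vector $\bar\theta$. Moreover, $P_i(\bar\theta)>0$ for all $i$.
\end{lemma}

\section{The limiting rank has a phase transition at slope $1/3$}\label{sec:transition}

Define
\[
\lambda_\pm=\begin{cases}1&\alpha\le\frac13,\\[1mm] \dfrac{1+\alpha\pm\sqrt{(3\alpha-1)(3-\alpha)}}{4\alpha}&\alpha>\frac13,\end{cases}
\qquad
\rho=\lambda_+^2+\lambda_-^2=\begin{cases}2&\alpha\le\frac13,\\[1mm] 2-\dfrac{(3\alpha-1)^2}{4\alpha^2}&\alpha>\frac13,\end{cases}
\]
and let $M=\lambda_+\be\be^\top+\lambda_-\bff\bff^\top$. The \emph{excess} of a classifier is
\[
\Delta(\theta)=\log\frac{\prod_{l=1}^L\norm{W_l}_F}{\rho^{(L-1)/2}\,\gamma(\theta)} .
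\]
It does not change when a layer is multiplied by a positive number. Our first result says that $\rho$ is the price of carrying a binary label through one layer.

\begin{theorem}\label{thm:margin}
Every classifier, of any depth and width, has $\Delta(\theta)\ge0$. Conversely, suppose that a network $N$ of width $m\ge2$ and depth $k$, with layers of Frobenius norm at most $B$, has margin at least $1$. Let $\theta^*$ be a global optimum of Problem~\ref{eq:problem} at depth $L\ge k+2$, with all hidden widths at least $m$. Then
\[
\Delta(\theta^*)\le k\log B+\tfrac32,\qquad\text{and}\qquad \norm{W_l^*}_F^2=\rho^{1-1/L}e^{2\Delta(\theta^*)/L}\quad\text{for all }l .
\]
In particular, $\norm{\theta^*}^2=\rho L+O(1)$ as $L\to\infty$.
\end{theorem}

A small excess determines the whole spectrum of a typical layer.

\begin{theorem}\label{thm:spectrum}
Let $\theta$ be any classifier. Let $\epsilon_l$ be the Euclidean distance between the sequence of singular values of $\sqrt\rho\,W_l/\norm{W_l}_F$ and $(\lambda_+,\lambda_-,0,0,\dots)$. There is a constant $C$, depending only on $\alpha$, such that
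\[
\sum_{l=1}^L\epsilon_l^2\le\begin{cases}C\,(\Delta(\theta)+1)&\alpha\ne1/3,\\ C\sqrt{L\,(\Delta(\theta)+1)}&\alpha=1/3 .\end{cases}
\]
Consequently, along any sequence of classifiers with $\Delta=o(L)$, such as the optima of Thm.~\ref{thm:margin},
\begin{equation}\label{eq:average}
\frac1L\sum_{l=1}^L\frac{\norm{W_l}_\sigma}{\norm{W_l}_F}\longrightarrow\frac{\lambda_+}{\sqrt\rho}\qquad(L\to\infty).
\end{equation}
\end{theorem}

For $\alpha=0$, Theorem~5 of \citet{TVS} bounds the average in Eq.~(\ref{eq:average}) from below by $1/\sqrt2-o(1)$. Thm.~\ref{thm:spectrum} shows that $1/\sqrt2$ is the true limit, and that it remains so for slopes such as $0.01$ or $0.2$, although the activation is then invertible. Above the threshold, the limiting stable rank $1+(\lambda_-/\lambda_+)^2$ falls quickly, and as $\alpha\to1$ it approaches the value for linear networks:
\begin{center}
\begin{tabular}{lccccc}
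\toprule
$\alpha$&$\le1/3$&$0.35$&$3/7$&$1/2$&$\to1$\\
\midrule
$(\lambda_+,\lambda_-)$&$(1,1)$&$(1.22,0.70)$&$(4/3,1/3)$&$(1.31,0.19)$&$(1,0)$\\
squared norm $\rho$&$2$&$1.995$&$17/9$&$7/4$&$1$\\
stable rank&$2$&$1.33$&$17/16$&$1.02$&$1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Above the threshold, almost every layer has exactly two neurons}\label{sec:exact}

Thm.~\ref{thm:spectrum} leaves room for many small singular values, and it does not describe the neurons. Above the threshold we can settle both points. To \emph{reduce} a network, delete the neurons whose weights $(w,v)$ vanish, and replace every maximal family of neurons in one layer with weights $c_j(w,v)$, $c_j>0$, by one neuron with weights $(\sum_jc_j^2)^{1/2}(w,v)$. This changes neither the function nor the singular values of any layer.

\begin{theorem}\label{thm:exact}
For all $\alpha\in(1/3,1)$, $n$, $\Delta_0$ and $\epsilon>0$ there is $L_0$ with the following property. Let $\theta$ be a KKT point of Problem~\ref{eq:problem} for a dataset of size $n$, of any depth and width, with $\Delta(\theta)\le\Delta_0$. After reducing the network and reordering its neurons, for all but at most $L_0$ indices $l$ the matrix $W_l$ is a $2\times2$ matrix of rank $2$, and
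\[
\big\|\sqrt\rho\,W_l/\norm{W_l}_F-M\big\|_F\le\epsilon .
\]
\end{theorem}

By Thm.~\ref{thm:margin}, this applies to all global optima, with $L_0$ independent of depth and width. Thus the exact rank of a typical layer stays $2$ even for $\alpha$ arbitrarily close to $1$. In these layers each neuron is positive on one class and negative on the other, so the nonlinearity is in use throughout the network. We do not know the exact rank for $\alpha\le1/3$.

\section{Gradient flow reaches an exponentially steep optimum}\label{sec:gf}

The results above apply to a limit of GF only if its margin is good. We now prove that the margin is optimal for the inputs used in the negative results of \citet{TVS}: two unit vectors $x_+,x_-\in\reals^2$ at an angle in $(\pi/2,\pi)$. We give them the labels $+1$ and $-1$. A network with hidden layers of width $2$ is \emph{coherent} if it has the strict sign patterns
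\[
W_1x_+:\begin{pmatrix}+\\-\end{pmatrix},\qquad W_1x_-:\begin{pmatrix}-\\+\end{pmatrix},\qquad W_2,\dots,W_{L-1}:\begin{pmatrix}+&-\\-&+\end{pmatrix},\qquad W_L:\begin{pmatrix}+&-\end{pmatrix}.
\]

\begin{theorem}\label{thm:gf}
Let $\alpha\in(0,1)$ and $L\ge2$, and consider the dataset above. From every coherent initialization, GF converges in direction to the same point $\theta^*$, which is a global optimum of Problem~\ref{eq:problem} among depth-$L$ networks of all widths. The function $N_{\theta^*}$ vanishes at $x_++x_-$, is differentiable there, and satisfies
\[
\norm{\nabla_xN_{\theta^*}(x_++x_-)}=\prod_{l=1}^L\norm{W^*_l}_\sigma=\lambda_+^L\,e^{o(L)}\qquad(L\to\infty).
\]
\end{theorem}

The initialization need not be small, balanced or symmetric. A Gaussian initialization is coherent with positive probability, although this probability is exponentially small in $L$.

The product of the spectral norms bounds the Lipschitz constant, so here the two are equal. We have $\lambda_+>1$ exactly when $1/3<\alpha<1$. For example, at $\alpha=3/7$ the network has outputs $\pm1$ on the data and Lipschitz constant $(4/3)^{L+o(L)}$. In contrast, for $\alpha\le1/3$, Theorems~\ref{thm:margin} and~\ref{thm:spectrum} give $\prod_l\norm{W_l^*}_\sigma=e^{o(L)}$ on every realizable dataset. The steepness buys at most a constant factor in the margin, since the network constructed for Thm.~\ref{thm:margin} has bounded excess and computes the same function at every depth.

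\section{Proof ideas}\label{sec:ideas}

\subsection{Theorems~\ref{thm:margin} and~\ref{thm:spectrum}}

We follow two inputs with opposite labels through the network. After rescaling their representations to equal length, we record a vector $s\in\reals^2$, essentially the lengths of their difference and of their sum. A linear layer $W$ multiplies $s$ entrywise by a vector of norm at most $\norm W_F$. By H\"older's inequality, this bounds the new $\ell_{4/3}$ norm of $s$ in terms of the old $\ell_4$ norm. In any width, the activation does at best what the matrix
\[
T=\begin{pmatrix}\alpha_+&\alpha_-\\ \alpha_-&\alpha_+\end{pmatrix},\qquad \alpha_\pm=\frac{1\pm\alpha}2,
\]
does to $s$. This matrix is the noise operator on one bit. With normalized norms, it is a contraction from $\ell_{4/3}$ back to $\ell_4$ if and only if $\alpha\le1/3$, and in general its norm is $\sqrt{2/\rho}$. Multiplying these inequalities gives $\Delta\ge0$. Their total slack is at most $\Delta$, so most of them are nearly tight, and this determines the spectrum. The upper bound is the deepening construction of \citet{TVS}, with $M$ in place of $I_2$.

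\subsection{Theorem~\ref{thm:exact}}

At a KKT point, the weights of a neuron form a singular pair, with singular value $1$, of a matrix determined by its activation pattern. In a layer with little slack, we can compute these matrices up to a small error. Only two patterns admit the singular value $1$, and for both it is simple. Hence all neurons with the same pattern are exactly proportional.

\subsection{Theorem~\ref{thm:gf}}

After a change of signs, the two margins are polynomials with nonnegative coefficients, and GF increases all weights. No neuron can grow at a faster exponential rate than the whole network, an argument used for shallow networks by \citet{CB} and \citet{JT20}. Together with the KKT conditions, this forces the limit to be symmetric in the two classes. Symmetric KKT points are fixed points of a monotone concave map, and there is only one.

\appendix

\section{Proof of Thm.~\ref{thm:margin}}

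\paragraph{The stationary layer.} Let $\tau_*=0$ for $\alpha\le1/3$, and $\tau_*=\sqrt{\frac{3\alpha-1}{\alpha^2(3-\alpha)}}$ otherwise. In the latter case
\[
1-\tau_*^2=\frac{(1-\alpha)^3}{\alpha^2(3-\alpha)},\qquad 1-\alpha\tau_*^2=\frac{1-\alpha^2}{\alpha(3-\alpha)},\qquad 1-\alpha^2\tau_*^2=\frac{4(1-\alpha)}{3-\alpha}.
\]
So $0<\tau_*<1$, and the numbers $(1\pm\tau_*)/(1\pm\alpha\tau_*)$ have sum $\frac{1+\alpha}{2\alpha}$ and product $\frac{(1-\alpha)^2}{4\alpha^2}$, as do $\lambda_\pm$. Put $\bar z_+=(1,-\tau_*)^\top$, $\bar z_-=(-\tau_*,1)^\top$ and $\bar h_\pm=\sigma(\bar z_\pm)$. For every $\alpha$ we then have
\begin{equation}\label{eq:stationary}
\lambda_\pm=\frac{1\pm\tau_*}{1\pm\alpha\tau_*},\qquad
\bar z_\pm=\frac{(1-\tau_*)\bff\pm(1+\tau_*)\be}{\sqrt2},\qquad
\bar h_\pm=\frac{(1-\alpha\tau_*)\bff\pm(1+\alpha\tau_*)\be}{\sqrt2},
\end{equation}
and hence $M\bar h_\pm=\bar z_\pm$.

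\paragraph{Pairs.} A pair $\cP=(u,u')$ of vectors is \emph{separated} if $u,u'\ne0$ and $\hat u\ne\hat u'$. Define
\[
X=\sqrt{\norm u\norm{u'}-\ip u{u'}},\quad Y=\sqrt{\norm u\norm{u'}+\ip u{u'}},\quad
s(\cP)=\begin{cases}(X,Y)&X\ge Y,\\(\sqrt{XY},\sqrt{XY})&X<Y.\end{cases}
\]
Then $X>0$, and $s_1s_2=XY$ is the area spanned by $u,u'$. Let $e_\cP,f_\cP$ be the unit vectors along $\hat u-\hat u'$ and $\hat u+\hat u'$, with $f_\cP=0$ if $Y=0$. They are orthogonal, and
\begin{equation}\label{eq:frame}
\hat u=\frac{Yf_\cP+Xe_\cP}{\sqrt{X^2+Y^2}},\qquad \hat u'=\frac{Yf_\cP-Xe_\cP}{\sqrt{X^2+Y^2}} .
\end{equation}
Multiplying $u$ or $u'$ by $c>0$ multiplies $X$ and $Y$ by $\sqrt c$, and commutes with linear maps and with $\sigma$. We may therefore normalize $\norm u=\norm{u'}=1$ in the proofs below. In that case $u-u'=\sqrt2Xe_\cP$, $u+u'=\sqrt2Yf_\cP$ and $X^2+Y^2=2$.

A nonzero $s\in\reals^2$ is \emph{sorted} if $s_1\ge s_2\ge0$, and then we put $\tau(s)=(s_1-s_2)/(s_1+s_2)$. The matrix $T$ from Sec.~\ref{sec:ideas} maps $(1+\tau,1-\tau)$ to $(1+\alpha\tau,1-\alpha\tau)$. Finally, let $\norm s_{(r)}=((s_1^r+s_2^r)/2)^{1/r}$ and
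\[
F(\cP)=\norm{s(\cP)}_{(4)},\qquad G(\cP)=\norm{s(\cP)}_{(4/3)},\qquad \kappa=\sqrt{2/\rho}.
\]
In the next two lemmas $X',Y',s'$ refer to the image pair.

\begin{lemma}\label{lem:linear}
Let $\cP$ and $W\cP$ be separated, and put $d=(X'/X,Y'/Y)$, with $d_2=0$ if $Y=0$. Then
\begin{equation}\label{eq:linear}
\norm{W-d_1e_{W\cP}e_\cP^\top-d_2f_{W\cP}f_\cP^\top}_F^2\le\norm W_F^2-\norm d^2 .
\end{equation}
Moreover, $s'=\tilde d\circ s$ for some $\tilde d\ge0$ with $\norm{\tilde d}\le\norm d\le\norm W_F$, and $G(W\cP)\le\norm dF(\cP)/\sqrt2$.
\end{lemma}

\begin{proof}
Normalize $\cP$, and let $a=\norm{Wu}$ and $b=\norm{Wu'}$. By Eq.~(\ref{eq:frame}) for $W\cP$,
\[
\ip{e_{W\cP}}{We_\cP}=\frac{\ip{e_{W\cP}}{Wu-Wu'}}{\sqrt2X}=\frac{a+b}{2\sqrt{ab}}\,d_1\ge d_1 .
\]
Likewise $\ip{f_{W\cP}}{Wf_\cP}\ge d_2$. Expanding the square gives Eq.~(\ref{eq:linear}).

If $Y'=0$, which includes the case $Y=0$, take $\tilde d=(X'/s_1,0)$ and use $s_1\ge X$. Otherwise take $\tilde d_i=s_i'/s_i$. Then $\tilde d_1\tilde d_2=d_1d_2$. Since $\log(s_1/s_2)=\max\{\log(X/Y),0\}$, we also have $|\log(\tilde d_1/\tilde d_2)|\le|\log(d_1/d_2)|$. As $\norm d^2=2d_1d_2\cosh\log(d_1/d_2)$, it follows that $\norm{\tilde d}\le\norm d$. The last claim is H\"older's inequality $\norm{\tilde d\circ s}_{(4/3)}\le\norm{\tilde d}_{(2)}\norm s_{(4)}$.
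\end{proof}

\begin{lemma}\label{lem:activation}
Let $\cP$ and $\sigma(\cP)$ be separated. Then $s_1'\le(Ts)_1$, $\norm{s'}\le\norm{Ts}$ and $\norm{s'}_{(4)}\le\norm{Ts}_{(4)}$.
\end{lemma}

\begin{proof}
Normalize $\cP$. By the AM--GM inequality,
\[
X'^2\le\tfrac12\norm{\sigma(u)-\sigma(u')}^2,\qquad \norm{s'}^2\le X'^2+Y'^2\le\norm{\sigma(u)}^2+\norm{\sigma(u')}^2 .
\]

\textbf{Case $X<Y$.} Here $Ts=s$. As $\sigma$ is $1$-Lipschitz, $X'\le X\le1$ and $X'^2+Y'^2\le2$. If $X'\ge Y'$ then $s_1'=X'\le\sqrt{XY}$. Otherwise $(s_1')^4\le X'^2(2-X'^2)\le X^2(2-X^2)=X^2Y^2$. Either way $s_2'\le s_1'\le s_1=s_2$.

\textbf{Case $X\ge Y$.} We have $\sigma(z)=\alpha_+z+\alpha_-|z|$, and $\big||a|-|b|\big|\le|a+b|$ for real $a,b$. Hence $X'\le\alpha_+X+\alpha_-Y=(Ts)_1$. Next, for $c\ge1$,
\[
a|a|+b|b|\le\tfrac12\big(c(a+b)^2+c^{-1}(a-b)^2\big).
\]
Indeed, if $ab\le0$ the left side is at most $|a+b||a-b|$. If $ab>0$ it is at most $\frac12((a+b)^2+(a-b)^2)$, and $(c-1)(a+b)^2\ge(1-c^{-1})(a-b)^2$. Summing over the coordinates with $c=X/Y$ (or $c\to\infty$ if $Y=0$) gives $\sum_j(u_j|u_j|+u_j'|u_j'|)\le2XY$. Therefore
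\begin{equation}\label{eq:energy}
\norm{\sigma(u)}^2+\norm{\sigma(u')}^2\le(\alpha_+^2+\alpha_-^2)(X^2+Y^2)+4\alpha_+\alpha_-XY=\norm{Ts}^2 .
\end{equation}
So $\norm{s'}\le\norm{Ts}$. Also, $s_1'$ equals $X'$ or $\norm{s'}/\sqrt2$, and both are at most $(Ts)_1$.

For the third claim put $p_i=(s_i')^2$ and $q_i=(Ts)_i^2$. Then
\begin{equation}\label{eq:major}
q_1^2+q_2^2-p_1^2-p_2^2=(q_1-p_1)(q_1-q_2+p_1-p_2)+(q_1+q_2-p_1-p_2)(q_2+p_2),
\end{equation}
and all four factors on the right are nonnegative.
\end{proof}

For $\alpha\le1/3$, the nonnegativity in the next lemma is Bonami's inequality. We follow its usual duality proof and keep track of the slack.

\begin{lemma}\label{lem:hyper}
There is $c>0$, depending only on $\alpha$, such that every sorted $s$ satisfies
\[
\log\frac{\kappa\norm s_{(4/3)}}{\norm{Ts}_{(4)}}\ge\begin{cases}c\,(\tau(s)-\tau_*)^2&\alpha\ne1/3,\\ c\,\tau(s)^4&\alpha=1/3.\end{cases}
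\]
\end{lemma}

\begin{proof}
Scale so that $s=(1+\tau,1-\tau)$. Put $\beta=\alpha\tau^2/(1+\alpha\tau^2)$ and $Q(\beta)=(1-\beta)^2+6\alpha\beta(1-\beta)+\alpha^2\beta^2$. Then
\[
\norm{Ts}_{(4)}^4=1+6\alpha^2\tau^2+\alpha^4\tau^4=Q(\beta)(1+\alpha\tau^2)^2,\qquad 1+\alpha\tau^2=\tfrac12\ip s{Ts}\le\norm s_{(4/3)}\norm{Ts}_{(4)} .
\]
Thus $\norm{Ts}_{(4)}\le\sqrt{Q(\beta)}\norm s_{(4/3)}$, and the logarithm in the statement is at least $\frac12(1-Q(\beta)/\kappa^2)$.

For $\alpha>1/3$, completing the square gives $Q(\beta)=\kappa^2-4\alpha^2\rho\,(\beta-\beta_*)^2$, where $\beta_*=(3\alpha-1)/(4\alpha^2\rho)$ is the value of $\beta$ at $\tau_*$. It remains to note that $|\beta-\beta_*|\ge\alpha\tau_*|\tau-\tau_*|/4$.

For $\alpha\le1/3$ we have $\kappa=1$. Since $\norm{Ts}_{(4)}$ is nondecreasing in $\alpha$, we may assume $\alpha\ge1/4$. Now $1-Q(\beta)=2(1-3\alpha)\beta(1-\beta)+(1-\alpha^2)\beta^2$ and $\tau^2/8\le\beta\le1/2$.
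\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:margin}]
Let $\theta$ be a classifier, and let $x_+,x_-$ be training inputs with labels $+1,-1$. The pairs $\cZ_l=(z_l(x_+),z_l(x_-))$ and $\cH_{l-1}=(h_{l-1}(x_+),h_{l-1}(x_-))$, $1\le l\le L$, are separated, because a positively homogeneous function takes opposite signs on their two members. Define the \emph{defects}
\[
\delta_l=\log\frac{\norm{W_l}_FF(\cH_{l-1})}{\sqrt2\,G(\cZ_l)}\quad(l\le L),\qquad \delta_l'=\log\frac{\kappa\,G(\cZ_l)}{F(\cH_l)}\quad(l<L).
\]
They are nonnegative by Lemmas~\ref{lem:linear}--\ref{lem:hyper}. We have $F(\cH_0)\le2^{1/4}$, since $\norm{s(\cH_0)}^2\le2$. At the output, $Y=0$ and $X\ge\sqrt2\gamma(\theta)$, so $G(\cZ_L)\ge2^{-1/4}\gamma(\theta)$. The sum of the defects telescopes:
\begin{equation}\label{eq:budget}
0\le\sum_l\delta_l+\sum_l\delta_l'=\log\frac{F(\cH_0)\prod_l\norm{W_l}_F}{\sqrt2\,\rho^{(L-1)/2}\,G(\cZ_L)}\le\Delta(\theta).
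\end{equation}

For the converse, keep the first $k-1$ layers of $N$, and let layer $k$ consist of the output neuron of $N$ and its negative. Its output is $|N(x)|(1,-\alpha)$ or $|N(x)|(-\alpha,1)$, according to the sign of $N(x)$. Let layer $k+1$ be $\frac{1+\tau_*}{1+\alpha}\be\be^\top+\frac{1-\tau_*}{1-\alpha}\bff\bff^\top$, which maps these vectors to $|N(x)|\bar z_\pm$. Both coefficients are at most $3/2$: this is clear for $\alpha\le1/3$, and otherwise $\frac{1+\tau_*}{1+\alpha}\le\frac{2}{4/3}$ and $\frac{1-\tau_*}{1-\alpha}\le\frac{(1-\alpha)^2}{\alpha^2(3-\alpha)}\le\frac32$. Append $L-k-2$ copies of $M$ and the output layer $(1,-1)/(1+\alpha\tau_*)$.

By Eq.~(\ref{eq:stationary}), this network computes $N$. The product of its squared Frobenius norms is at most $2B^{2k}\cdot\frac92\cdot\rho^{L-k-2}\cdot2\le18B^{2k}\rho^{L-1}$, so its excess is at most $k\log B+\frac32$. By homogeneity and the AM--GM inequality, a global optimum has margin $1$, has layers of equal Frobenius norm, and minimizes the excess. The remaining claims follow.
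\end{proof}

\section{Proof of Thm.~\ref{thm:spectrum}}

Rescale so that $\norm{W_l}_F^2=\rho$ for all $l$, and fix $x_+,x_-$ as above. In this appendix, implicit constants depend only on $\alpha$. Since $\epsilon_l^2\le4$ always holds, it suffices to treat $2\le l\le L-1$.

\textbf{Case $\alpha\le1/3$.} Let $s'=s(\cZ_l)$ and $\tau_l=\tau(s')$. The area of $\cH_{l-1}$ is at most $F(\cH_{l-1})^2$. The area of $\cZ_l$ is
\[
s_1's_2'=\frac{1-\tau_l^2}{1+\tau_l^2}\norm{s'}_{(2)}^2\ge\frac{1-\tau_l^2}{1+\tau_l^2}G(\cZ_l)^2=\frac{1-\tau_l^2}{1+\tau_l^2}e^{-2\delta_l}F(\cH_{l-1})^2 .
\]
The matrix $W_l$ multiplies areas by at most $\sv_1\sv_2$. Hence $1\ge\sv_1\sv_2\ge1-2\tau_l^2-2\delta_l$, and
\[
\epsilon_l^2=4-2(\sv_1+\sv_2)\le4(1-\sv_1\sv_2)\le8\tau_l^2+8\delta_l .
\]
By Lemmas~\ref{lem:activation} and~\ref{lem:hyper}, $\tau_l^2=O(\delta_l')$ if $\alpha<1/3$, and $\tau_l^2=O(\sqrt{\delta_l'})$ if $\alpha=1/3$. Now sum using Eq.~(\ref{eq:budget}). For $\alpha=1/3$ use the Cauchy--Schwarz inequality, noting that the claim is trivial when $\Delta+1>L$.

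\textbf{Case $\alpha>1/3$.} The sequence of singular values is $1$-Lipschitz with respect to the Frobenius norm. Lemma~\ref{lem:rigid}(i) below therefore gives $\epsilon_l^2=O(\delta_{l-1}'+\delta_l+\delta_l')$ when these defects are small. When they are not, the same bound follows from $\epsilon_l^2\le4$. Again we sum using Eq.~(\ref{eq:budget}).

Finally, the two sides of Eq.~(\ref{eq:average}) differ by at most $(\frac1L\sum_l\epsilon_l^2)^{1/2}$. \qed

\begin{lemma}\label{lem:rigid}
Let $\alpha\in(1/3,1)$, $2\le l\le L-1$ and $\norm{W_l}_F^2=\rho$. Suppose that $\delta_{l-1}',\delta_l,\delta_l'\le\eta^2$, where $\eta$ is small enough in terms of $\alpha$. Then there are matrices $U,V$, each with two orthonormal columns, such that
\begin{itemize}
\item[(i)] $\norm{W_l-VMU^\top}_F=O(\eta)$;
\item[(ii)] $\hat h_{l-1}(x_\pm)=U\bar h_\pm/\norm{\bar h_\pm}+O(\eta)$;
\item[(iii)] at $x_\pm$, both $\norm{z_l}/\norm{z_{l-1}}$ and $\norm{h_l}/\norm{h_{l-1}}$ are $1+O(\eta)$.
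\end{itemize}
\end{lemma}

\begin{proof}
Let $(u,u')$ be the normalization of $\cZ_{l-1}$ or of $\cZ_l$, and use the notation of Lemma~\ref{lem:activation}. The defect of this activation is the sum of the nonnegative terms $\log(\kappa\norm s_{(4/3)}/\norm{Ts}_{(4)})$ and $\log(\norm{Ts}_{(4)}/\norm{s'}_{(4)})$.

The first term and Lemma~\ref{lem:hyper} give $\tau(s)=\tau_*+O(\eta)$. Hence $s=(X,Y)$, and in Eq.~(\ref{eq:major}) both $q_1-q_2$ and $q_2$ are bounded away from $0$. The second term shows that the left side of Eq.~(\ref{eq:major}) is $O(\eta^2)$. Thus $s'=Ts+O(\eta^2)$. In particular $s_1'>s_2'$, so $s'=(X',Y')$. We obtain
\begin{equation}\label{eq:ratios}
\frac YX=\frac{1-\tau_*}{1+\tau_*}+O(\eta),\qquad \frac{Y'}{X'}=\frac{1-\alpha\tau_*}{1+\alpha\tau_*}+O(\eta).
\end{equation}
Also $2\norm{\sigma(u)}\norm{\sigma(u')}=\norm{s'}^2=\norm{Ts}^2+O(\eta^2)$. By Eq.~(\ref{eq:energy}), the two norms differ by $O(\eta)$. Hence each equals $\norm{\bar h_+}/\norm{\bar z_+}+O(\eta)$.

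Now apply Lemma~\ref{lem:linear} to $\cH_{l-1}$ and $W_l$. It gives $e^{-\delta_l}\sqrt\rho\le\norm d\le\sqrt\rho$, while Eqs.~(\ref{eq:stationary}) and~(\ref{eq:ratios}) give $d_2/d_1=\lambda_-/\lambda_++O(\eta)$. So $d=(\lambda_+,\lambda_-)+O(\eta)$. Let $U$ send $\be,\bff$ to $e_{\cH_{l-1}},f_{\cH_{l-1}}$, and let $V$ send them to $e_{\cZ_l},f_{\cZ_l}$. Then (i) follows from Eq.~(\ref{eq:linear}), and (ii) from Eqs.~(\ref{eq:frame}) and~(\ref{eq:ratios}). By (i) and (ii), $\norm{z_l}/\norm{h_{l-1}}=\norm{\bar z_+}/\norm{\bar h_+}+O(\eta)$. Together with the preceding paragraph this gives (iii).
\end{proof}

\section{Proof of Thm.~\ref{thm:exact}}

\paragraph{Step 1: the limiting matrices.} The definition of $\tau_*$ gives
\[
(1+\tau_*)(1-\alpha\tau_*)^3-(1-\tau_*)(1+\alpha\tau_*)^3=2\tau_*\big(1-3\alpha+\alpha^2(3-\alpha)\tau_*^2\big)=0 .
\]
So $\nu=\lambda_\pm/(1\pm\alpha\tau_*)^2$ does not depend on the sign. Define
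\[
M(c_+,c_-)=\nu\,(c_+\bar h_+\bar h_+^\top+c_-\bar h_-\bar h_-^\top).
\]
By Eq.~(\ref{eq:stationary}), $M(1,1)=M$ and $\lambda_-<1<\lambda_+<1/\alpha$. Hence neither $M(1,1)$ nor $M(\alpha,\alpha)$ has the singular value $1$. Let $m_1,m_2$ be the columns of $M$. Since $\ip{m_1}{\bar h_+}=1$ and $\ip{m_1}{\bar h_-}=-\tau_*$, we have $M(1,\alpha)m_1=\nu(\bar h_+-\alpha\tau_*\bar h_-)=m_1$. Similarly $M(\alpha,1)m_2=m_2$. The other eigenvalue of these two positive definite matrices is their determinant $\alpha\lambda_+\lambda_-$. It is smaller than $1$, because
\begin{equation}\label{eq:det}
\nu\,|\det(\bar h_+,\bar h_-)|=\sqrt{\lambda_+\lambda_-}=\frac{1-\alpha}{2\alpha}<1 .
\end{equation}

\paragraph{Step 2: the KKT equations.} A Clarke subgradient is a finite convex combination of limits of gradients, taken outside any prescribed null set \citep[Theorem~2.5.1]{Cl}. As $\alpha>0$, the parameters for which some preactivation vanishes on the data form a null set. Thus there is a finite list of training points, indexed by $j$ and possibly repeated, with representations $z_l^j,h_l^j$, numbers $\mu_j\ge0$, and diagonal matrices $D_l^j$ with diagonal entries in $\{\alpha,1\}$, such that
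\begin{equation}\label{eq:kkt}
W_l=\sum_j\mu_j\,g_l^j(h_{l-1}^j)^\top,\qquad h_l^j=D_l^jz_l^j,\qquad g_L^j=1/z_L^j,\qquad g_l^j=D_l^jW_{l+1}^\top g_{l+1}^j .
\end{equation}
By induction $\ip{g_l^j}{z_l^j}=1$, so $\norm{W_l}_F^2=\sum_j\mu_j$ for every $l$. Multiplying $\theta$ by a positive number preserves the form of Eq.~(\ref{eq:kkt}), so we may assume that this common value is $\rho$.

\paragraph{Step 3: the vectors $g_l^j$ are controlled.} Fix $j$, drop it from the notation, and pair this point with one of the opposite label. Put $\omega_l=\norm{z_l}/\norm{z_{l+1}}$ and $\zeta_l=\norm{g_l}\norm{z_l}$. We claim that both are bounded in terms of $\alpha$ and $\Delta_0$.

For a separated pair with $R=\sqrt{\norm u\norm{u'}}$, the two cases in the definition of $s$ give $F^2\ge XR/\sqrt2$ and $G^2\le\sqrt2XR$. A linear layer satisfies $X'\le\sqrt\rho X$ by Lemma~\ref{lem:linear}, and $G'^2\ge e^{-2\Delta_0}\rho F^2/2$ by Eq.~(\ref{eq:budget}). Hence $R'/R\ge e^{-2\Delta_0}\sqrt\rho/4$. Neither vector is stretched by more than $\sqrt\rho$, so each is stretched by at least $e^{-4\Delta_0}/16$. As $\norm{h_l}\ge\alpha\norm{z_l}$, we get $\omega_l\le16e^{4\Delta_0}/\alpha$.

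Write $W=W_{l+1}$ and $g_{l+1}=z_{l+1}/\norm{z_{l+1}}^2+g^\perp$, where $g^\perp\perp z_{l+1}=Wh_l$. For a unit vector $u$, the area spanned by $Wh_l$ and $Wu$ is at most $\sv_1\sv_2\norm{h_l}$. Thus $|\ip{g^\perp}{Wu}|\le\norm{g^\perp}\sv_1\sv_2\norm{h_l}/\norm{z_{l+1}}$. Since $\norm{g_l}\le\norm{W^\top g_{l+1}}$, it follows that
\[
\zeta_l\le\sv_1(W)\,\omega_l+\sv_1(W)\sv_2(W)\,\omega_l^2\,\zeta_{l+1},\qquad \zeta_L=1 .
\]
Both coefficients are bounded. Apply Lemma~\ref{lem:rigid} with a small $\eta$ that depends only on $\alpha$. By Eqs.~(\ref{eq:budget}) and~(\ref{eq:det}), the coefficient of $\zeta_{l+1}$ is at most $(1+\lambda_+\lambda_-)/2<1$, except for a number of indices bounded in terms of $\alpha$ and $\Delta_0$. This proves the claim. From now on, implicit constants depend only on $\alpha$ and $\Delta_0$. We have shown that
\begin{equation}\label{eq:mass}
\sum_j\mu_j\norm{g_{l+1}^j}\norm{h_{l-1}^j}=O(1)\qquad(1\le l<L).
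\end{equation}

\paragraph{Step 4: good layers.} Let $\eta>0$ be small. Call $l\in\{2,\dots,L-2\}$ \emph{good} if $\delta'_{l-1},\delta_l,\delta_l',\delta_{l+1},\delta_{l+1}'\le\eta^2$ for every pair of training points with opposite labels. By Eq.~(\ref{eq:budget}), at most $3+3n^2\Delta_0/\eta^2$ indices in $\{1,\dots,L\}$ are not good. Fix a reference pair $x_\pm$ and a good $l$. Let $(U,V)$ and $(U',V')$ be given by Lemma~\ref{lem:rigid} for this pair in layers $l$ and $l+1$.

The matrix $\Omega=I-2(W_l^\top W_l-\lambda_-^2I)/(\lambda_+^2-\lambda_-^2)$ does not depend on the pair. Parts (i) and (ii) of Lemma~\ref{lem:rigid} give $\hat h_{l-1}(x)=\Omega\hat h_{l-1}(x')+O(\eta)$ whenever $x,x'$ have opposite labels. So the directions $\hat h_{l-1}$ within one class agree up to $O(\eta)$, and the same holds for $\hat h_l$. Using also part (iii), every training point $(x,y)$ satisfies
\begin{equation}\label{eq:aligned}
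h_{l-1}(x)=r(x)\big(U\bar h_y+O(\eta)\big),\qquad h_l(x)=r(x)\big(U'\bar h_y+O(\eta)\big),
\end{equation}
where $r(x)=\norm{h_{l-1}(x)}/\norm{\bar h_+}$. Let $g_\pm=\sum_{j:\,y_j=\pm1}\mu_jr(x_j)g_{l+1}^j$. By Eqs.~(\ref{eq:kkt})--(\ref{eq:aligned}),
\[
W_{l+1}=(g_+\bar h_+^\top+g_-\bar h_-^\top)U'^\top+O(\eta).
\]
On the other hand, $W_{l+1}=V'M(1,1)U'^\top+O(\eta)$. As $\bar h_+,\bar h_-$ are linearly independent, $g_\pm=\nu V'\bar h_\pm+O(\eta)$.

\paragraph{Step 5: two neurons.} Let $(w,v)\neq 0$ be the weights of neuron $i$ in layer $l$. By Eq.~(\ref{eq:kkt}),
\[
v=Kw,\qquad w=K^\top v,\qquad\text{where}\quad K=\sum_j\mu_j(D_l^j)_{ii}\,g_{l+1}^j(h_{l-1}^j)^\top .
\]
Hence $\norm v=\norm w>0$, and $1$ is a singular value of $K$. By Step~4,
\[
\hat v=\sum_j\mu_j\,\sigma(\ip{\hat w}{h_{l-1}^j})\,g_{l+1}^j=\nu V'\sum_{y=\pm}\sigma(\ip{\hat w}{U\bar h_y})\,\bar h_y+O(\eta).
\]
Suppose that $\ip w{h_{l-1}(x)}$ does not have a constant nonzero sign on class $y$. Then $\ip{\hat w}{U\bar h_y}=O(\eta)$ by Eq.~(\ref{eq:aligned}). Since $\norm{\bar h_+}=\norm{\bar h_-}$, this implies $|\ip{\hat w}{U\bar h_{-y}}|\,\norm{\bar h_{-y}}\le|\det(\bar h_+,\bar h_-)|+O(\eta)$. For small $\eta$, Eq.~(\ref{eq:det}) gives $\norm{\hat v}<1$, a contradiction.

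So the neuron has one slope $c_+$ on the positive class and one slope $c_-$ on the negative class. The matrix $K$ is determined exactly by $(c_+,c_-)$, and $K=V'M(c_+,c_-)U^\top+O(\eta)$. By Step~1, for small $\eta$ the pattern is $(1,\alpha)$ or $(\alpha,1)$, and the singular value $1$ of $K$ is simple. Thus all neurons with the same pattern have proportional weights $(w,v)$, and the factors are positive because their signs on the data agree. Moreover, $\hat w=U\hat m_1+O(\eta)$ for the first pattern and $\hat w=U\hat m_2+O(\eta)$ for the second. Both patterns occur, since $\sv_2(W_l)=\lambda_-+O(\eta)>0$. Hence layer $l$ of the reduced network has exactly two neurons.

\paragraph{Step 6: the reduced matrix.} By Step~5, $W_l=J_l\diag(b_1,b_2)MU^\top+O(\eta)$ for some $b_1,b_2>0$. Here the two columns of $J_l$ are the normalized vectors of proportionality factors of the two families. They are nonnegative and have disjoint supports, so $J_l$ commutes with $\sigma$. Comparing with $W_l^\top W_l=UM^2U^\top+O(\eta)$ gives $b_1,b_2=1+O(\eta)$. It follows that $\hat h_l(x_\pm)=J_l\bar h_\pm/\norm{\bar h_\pm}+O(\eta)$.

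If $l-1$ is good as well, the same conclusion for $l-1$ and Lemma~\ref{lem:rigid}(ii) give $U=J_{l-1}+O(\eta)$. The reduced weight matrix is then $J_l^\top W_lJ_{l-1}=M+O(\eta)$. Choose $\eta$ small in terms of $\alpha,\Delta_0,\epsilon$, and take $L_0=6+6n^2\Delta_0/\eta^2$. \qed

\section{Proof of Thm.~\ref{thm:gf}}

After an orthogonal change of the input coordinates, $x_\pm=(Y_0\bff\pm X_0\be)/\sqrt2$ with $X_0>Y_0>0$. Put $s_0=(X_0,Y_0)$. For $d=(d_1,\dots,d_L)$ with $d_l\in\reals^2$ and $d_{L,2}=0$, the \emph{symmetric network} has $W_l=d_{l,1}\be\be^\top+d_{l,2}\bff\bff^\top$ for $l<L$, and $W_L=d_{L,1}\be^\top$. If $(X,Y)$ is sorted, then $\sigma$ maps $Y\bff\pm X\be$ to $Y'\bff\pm X'\be$, where $(X',Y')=T(X,Y)$. So when all $d_l$ are sorted, both inputs have margin
\[
P(d)=\tfrac1{\sqrt2}\big\langle(1,0),\ \diag(d_L)\,T\diag(d_{L-1})\cdots T\diag(d_1)\,s_0\big\rangle .
\]
Call $d$ \emph{stationary} if every $d_l$ is a sorted unit vector and a positive multiple of $\nabla_{d_l}P(d)$.

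\begin{lemma}\label{lem:two}
There is exactly one stationary $d$, and it has $d_{l,2}>0$ for $l<L$. Its network has the largest margin among all depth-$L$ networks, of any width, whose layers have unit Frobenius norm.
\end{lemma}

\begin{proof}
Consider any classifier with layers of unit norm, and set $r_L=(1,0)$. Given a sorted $r_l$ with $l\ge2$, let $d_l$ be the unit vector along $r_l\circ Ts(\cZ_{l-1})$, and let $r_{l-1}=T(d_l\circ r_l)$. Both are sorted. Then
\[
\ip{r_l}{s(\cZ_l)}\le\norm{r_l\circ s(\cH_{l-1})}\le\norm{r_l\circ Ts(\cZ_{l-1})}=\ip{r_{l-1}}{s(\cZ_{l-1})}.
\]
The first inequality is Lemma~\ref{lem:linear} with Cauchy--Schwarz. The second is Lemma~\ref{lem:activation}, since $\norm{r\circ s}^2=(r_1^2-r_2^2)s_1^2+r_2^2\norm s^2$ for $r,s\in\reals^2$. Similarly $\ip{r_1}{s(\cZ_1)}\le\ip{r_1}{d_1\circ s_0}$ for a sorted unit vector $d_1$. Hence $\sqrt2\gamma(\theta)\le\ip{r_L}{s(\cZ_L)}\le\sqrt2P(d)$. So a maximizer of $P$ over sequences of sorted unit vectors is optimal among all networks. It is stationary, because $P$ is linear in $d_l$ with a sorted gradient.

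If $d$ is stationary, then $\nabla_{d_l}P$ has positive entries for $l<L$, as $T$ and $s_0$ do. Put $\xi_l=\log(d_{l,1}/d_{l,2})\ge0$. The matrix $T$ acts on such log-ratios by $\phi(\xi)=2\artanh(\alpha\tanh(\xi/2))$, which is increasing and concave on $[0,\infty)$, with $\phi(0)=0$. Stationarity reads $\xi=\Psi(\xi)$, where $\Psi_l=a_l+b_l$ for $l<L$ and
\[
a_1=\log\frac{X_0}{Y_0},\quad a_{l+1}=\phi(a_l+\xi_l),\qquad b_{L-1}=\log\frac{\alpha_+}{\alpha_-},\quad b_{l-1}=\phi(b_l+\xi_l).
\]
The map $\Psi$ is monotone and concave on $[0,\infty)^{L-1}$, and $\Psi(0)$ has positive entries. Uniqueness follows by a standard argument \citep{Kr}. If $\xi,\xi'$ are fixed points and $c=\min_l\xi_l/\xi_l'<1$, then $\xi\ge\Psi(c\xi')\ge c\xi'+(1-c)\Psi(0)$, contradicting the definition of $c$. So $\xi\ge\xi'$, and by symmetry $\xi=\xi'$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:gf}]
\textbf{Step 1: GF stays coherent.} Let $E=\diag(1,-1)$, $A_l=EW_lE$ for $l<L$, and $A_L=W_LE$. The vectors $a_0^1=Ex_+$ and $a_0^2=-Ex_-$ are linearly independent, have positive entries, and are obtained from each other by swapping coordinates. With $D_1=\diag(1,\alpha)$ and $D_2=\diag(\alpha,1)$, define for $i=1,2$
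\[
a_l^i=D_iA_la_{l-1}^i,\qquad P_i=A_La_{L-1}^i,\qquad b_L^i=1,\qquad b_l^i=D_iA_{l+1}^\top b_{l+1}^i .
\]
Coherence means that $A_1a_0^1$, $A_1a_0^2$ and $A_2,\dots,A_L$ have positive entries. On this open set, the two margins are the polynomials $P_1,P_2$, and $\nabla_{A_l}P_i=b_l^i(a_{l-1}^i)^\top$ has positive entries. So GF increases every entry of $A=(A_1,\dots,A_L)$ and never leaves the set. Also $\dot P_i\ge|\ell'(P_i)|\,\norm{a^i_{L-1}(0)}^2$, so $P_i\to\infty$.

By Lemma~\ref{lem:JT}, $\hat A(t)$ converges to some $\bar A$ with $P_1(\bar A),P_2(\bar A)>0$. Write $-\nabla\mathcal L/\norm{\nabla\mathcal L}=\sum_i\mu_i(t)\nabla P_i(\hat A(t))$, where $\mu_i(t)>0$ is proportional to $|\ell'(P_i(A(t)))|$. The two gradients are linearly independent at $\bar A$, as their $A_1$-components show. Hence $\mu_i(t)\to\mu_i\ge0$, and
\begin{equation}\label{eq:limit}
\bar A=\mu_1\nabla P_1(\bar A)+\mu_2\nabla P_2(\bar A).
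\end{equation}
If $P_1(\bar A)>P_2(\bar A)$ then $\mu_1(t)/\mu_2(t)\to0$, so $\mu_1=0$, and symmetrically. Below, quantities without a time argument are evaluated at $\bar A$. All entries of $\bar A$ are nonnegative, and all $a_l^i,b_l^i$ are nonzero.

\textbf{Step 2: growth rates.} Fix a hidden layer $l$. For $j=1,2$ let
\[
K_j=\sum_i\mu_i(D_i)_{jj}\,b_{l+1}^i(a_{l-1}^i)^\top .
\]
By Eq.~(\ref{eq:limit}), neuron $j$ of $\bar A$ satisfies $v=K_jw$ and $w=K_j^\top v$. We claim that $\norm{K_j}_\sigma\le1$.

Reparameterize time so that $\dot A=-\norm A\nabla\mathcal L/\norm{\nabla\mathcal L}$. Since $\norm A\to\infty$, the new time tends to infinity, and $\frac d{dt}\log\norm A\to1$. Neuron $j$ of $A(t)$ obeys $\dot v=K_j(t)w$ and $\dot w=K_j(t)^\top v$, where $K_j(t)$ is formed from $\hat A(t)$ and $\mu_i(t)$. The nonnegative matrix $K_j$ has nonnegative top singular vectors $w^*,v^*$, and $w^*$ is a nonnegative combination of the $a_{l-1}^i$. So $\Phi(t)=\ip{w^*}{w(t)}+\ip{v^*}{v(t)}$ is positive.

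A convergent nonnegative vector is entrywise at least $1-o(1)$ times its limit. Apply this to each factor $\mu_i(t)$, $b^i_{l+1}(t)$, $a^i_{l-1}(t)$ of $K_j(t)$. For $l=1$, where $w(t)$ may have negative entries, use instead that $a_0^i$ is constant and $\ip{w(t)}{a_0^i}>0$. We get
\[
\dot\Phi=\ip{v(t)}{K_j(t)w^*}+\ip{v^*}{K_j(t)w(t)}\ge(1-o(1))\norm{K_j}_\sigma\Phi .
\]
As $\Phi\le\sqrt2\norm A$, the claim follows.

\textbf{Step 3: one layer.} Put $c_i=\mu_i\norm{b_{l+1}^i}\norm{a_{l-1}^i}$ and $R_l=\norm{a_l^1}/\norm{a_l^2}$. We show that
\begin{equation}\label{eq:sign}
R_l-R_{l-1}\quad\text{has the same sign as}\quad\mu_1P_1-\mu_2P_2 .
\end{equation}
For a neuron $(w,v)$ of $\bar A$ in layer $l$, let $p_i=\ip w{\hat a_{l-1}^i}$ and $q_i=\ip v{\hat b_{l+1}^i}$. Let $\Gamma=\diag(c_1,\alpha c_2)$ for the first neuron and $\Gamma=\diag(\alpha c_1,c_2)$ for the second. The neuron contributes $\Gamma_{ii}p_iq_i$ to $\mu_iP_i$, and
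\[
p=S_a\Gamma q,\qquad q=S_b\Gamma p,
\]
where $S_a$ and $S_b$ are the Gram matrices of $(\hat a_{l-1}^i)_i$ and $(\hat b_{l+1}^i)_i$. These matrices have positive entries, because $a^1_{l-1},a^2_{l-1}$ have the same support, and so do $b^1_{l+1},b^2_{l+1}$. Hence $p,q$ are positive for a nonzero neuron.

If moreover $\Gamma_{11}>\Gamma_{22}$, then $p_1\ge p_2$ and $q_1\ge q_2$. Indeed, $\Gamma$ strictly increases the ratio of the first coordinate to the second, while $S_a$ and $S_b$ turn a ratio $r$ into a ratio of at least $\min\{r,1\}$. So $p_1/p_2<1$ is incompatible with $p=S_a\Gamma S_b\Gamma p$, and then $q_1\ge q_2$ follows.

\emph{Case $c_1>c_2$.} The matrices $K_1,K_2$ have rank at most $2$ and the same value of $\sv_1\sv_2$, while $\norm{K_1}_F^2-\norm{K_2}_F^2=(1-\alpha^2)(c_1^2-c_2^2)>0$. Thus $\norm{K_2}_\sigma<\norm{K_1}_\sigma\le1$, so the second neuron vanishes and the first does not. Then $\mu_1P_1=c_1p_1q_1>\alpha c_2p_2q_2=\mu_2P_2$ and $R_l/R_{l-1}=p_1/(\alpha p_2)>1$. The case $c_1<c_2$ is symmetric.

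\emph{Case $c_1=c_2$.} This value is positive. The equations of the two neurons differ by a swap of coordinates, and a positive matrix has only one positive eigenvector up to scale. So their vectors are $m_1(p_1,p_2)$, $m_1(q_1,q_2)$ and $m_2(p_2,p_1)$, $m_2(q_2,q_1)$, for scalars $m_1,m_2\ge0$ that are not both zero, with $p_1\ge p_2>0$ and $q_1\ge q_2>0$. Therefore
\[
\mu_1P_1-\mu_2P_2=c_1(m_1^2-m_2^2)(p_1q_1-\alpha p_2q_2),\qquad
\frac{R_l^2}{R_{l-1}^2}=\frac{m_1^2p_1^2+\alpha^2m_2^2p_2^2}{m_2^2p_1^2+\alpha^2m_1^2p_2^2}.
\]
This proves Eq.~(\ref{eq:sign}). It also shows that $\mu_1P_1=\mu_2P_2$ forces $c_1=c_2$ and $m_1=m_2$.

\textbf{Step 4: the limit is symmetric.} Write $a^i=a_{L-1}^i$. From $\bar A_L^\top=\mu_1a^1+\mu_2a^2$ we get
\[
\mu_1P_1-\mu_2P_2=\mu_1^2\norm{a^1}^2-\mu_2^2\norm{a^2}^2,\qquad
\frac{P_1}{\norm{a^1}}-\frac{P_2}{\norm{a^2}}=\big(\mu_1\norm{a^1}-\mu_2\norm{a^2}\big)\big(1-\ip{\hat a^1}{\hat a^2}\big).
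\]
Suppose that $\mu_1P_1>\mu_2P_2$. Then $P_1/P_2\ge R_{L-1}$, and $R_{L-1}>R_0=1$ by Eq.~(\ref{eq:sign}). So $\mu_1=0$ by Step~1, a contradiction. The opposite inequality is excluded in the same way. Hence $R_l=1$, $c_1=c_2$ and $m_1=m_2$ in every layer, and $\mu_1=\mu_2$.

It follows that $\bar A_la_{l-1}^1$ is sorted and $\bar A_la_{l-1}^2$ is its swap. So $a_l^1,a_l^2$ are swaps of each other, with $(a_l^1)_1>(a_l^1)_2$, and they form a basis of $\reals^2$. The same holds for $l=0$. Thus $\bar A_l$ commutes with the swap for $l<L$, and $\bar A_L$ is a multiple of $(1,1)$. In the original coordinates, this is a symmetric network with some parameters $d$. Each $d_l$ is sorted: $d_{l,1}\ge d_{l,2}$ because $\bar A_l\ge0$, and $d_{l,2}\ge0$ because $\bar A_la_{l-1}^1$ is sorted.

On the linear space of symmetric networks, $d$ gives orthonormal coordinates and $P_1=P_2=P$. Projecting Eq.~(\ref{eq:limit}) onto this space gives $d=2\mu_1\nabla P(d)$. Hence $\norm{d_l}^2=2\mu_1P(d)$ for every $l$, and $d$ is a positive multiple of the stationary sequence. By Lemma~\ref{lem:two}, its rescaling $\theta^*$ to margin $1$ is a global optimum of Problem~\ref{eq:problem} among all widths.

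\textbf{Step 5: the gradient.} The point $x_++x_-$ is a positive multiple of $\bff$. As $d_{l,2}>0$, so are all its hidden preactivations. Near this point the network is therefore linear:
\[
N_{\theta^*}(x)=W_L^*\cdots W_1^*x=\Big(\prod_l\norm{W_l^*}_\sigma\Big)\ip\be x .
\]
The dataset is realizable at depth $2$ and width $2$, so Thm.~\ref{thm:margin} gives $\Delta(\theta^*)=O(1)$ and $\prod_l(\norm{W^*_l}_F/\sqrt\rho)=\Theta(1)$. Both $\lambda_+$ and $\sqrt\rho\norm{W_l^*}_\sigma/\norm{W_l^*}_F$ are at least $1/\sqrt2$, and they differ by at most $\epsilon_l$. By Thm.~\ref{thm:spectrum} and the Cauchy--Schwarz inequality,
\[
\Big|\sum_l\log\norm{W_l^*}_\sigma-L\log\lambda_+\Big|\le O(1)+\sqrt2\sum_l\epsilon_l=o(L).\qedhere
\]
\end{proof}

\end{document}
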